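\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hy}{\widehat{y}}

\begin{document}
\title{The Fast Sample Update in Randomized QR with\\ Column Pivoting Is Unstable in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized QR with column pivoting (RQRCP) reads its pivots from a Gaussian sample with $d$ rows and updates the sample after each block. Two updating formulas are in use. They agree in exact arithmetic, and both are reported to be stable in practice.

We prove that the cheaper formula is unstable in the worst case. Let $\varepsilon>0$, let the unit roundoff $u$ be sufficiently small, and let $d$ be at most polylogarithmic in $1/u$. We construct a matrix with largest column norm $1$, order $n$ polylogarithmic in $1/u$, and numerical rank at most $\sqrt n+1$. With high probability, under ordinary rounding to nearest, the cheaper formula leaves a residual of at least $u^{2/d+\varepsilon}$ at every target rank below $n$. The other formula brings the residual below $u$ within $\sqrt n+1$ pivots.

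In the same regime, with block size at least two and a correctly rounded initial sample, no formula that reads only that sample and the finished part of the triangular factor is stable. On the other hand, the cheaper formula is accurate if the smallest singular value of the column-scaled matrix exceeds $u$ by a polynomial factor, and this power of $u$ is sharp. Our lower bounds are asymptotic in the precision.
\end{abstract}

\section{Introduction}
\subsection{Sample updates in randomized QRCP}
After $k$ steps, QR with column pivoting (QRCP) has factored $A\in\mathbb R^{m\times n}$ as
\[
A\Pi=\begin{pmatrix}Q_1&Q_2\end{pmatrix}
\begin{pmatrix}R_{11}&R_{12}\\ &R_{22}\end{pmatrix},
\qquad R_{11}\in\mathbb R^{k\times k}.
\]
Dropping $R_{22}$ gives a rank-$k$ approximation. RQRCP \cite{DG,MQHG} saves communication by choosing $\Pi$ from a short sample $B=\Omega A$. After each block of pivots, it turns $B$ into a sample of the new trailing matrix.

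Xiao, Gu and Langou \cite[Section III-B]{XGL} compare two ways to do this. The first, which we call the \emph{fast formula}, is due to Duersch and Gu \cite{DG} and never looks at $\Omega$ again. The second, which we call the \emph{orthogonal formula}, comes from Martinsson et al.\ \cite{MQHG} and maintains $\Omega Q$. Xiao, Gu and Langou observe that the two give the same pivots, report that both are stable in practice, and build their distributed code on the fast one. The BQRRP routine of RandLAPACK also uses it \cite{BQRRP}. We ask how far this practical stability can be turned into a guarantee.

\subsection{Rounding errors in pivot selection}
Householder QR is backward stable for any column order, so errors in pivot selection are easy to miss. They show up in the size of $R_{22}$. The closest precedent for our work is due to Drma\v c and Bujanovi\'c \cite{DB}, who found that rounding errors in norm downdating could ruin the pivots of deterministic QRCP software.

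For sample updates, the recognized danger is division by a small pivot. Melgaard and Gu \cite{MG} raise it for an analogous formula in Gaussian elimination, and \cite{BQRRP} notes that the fast formula is ill-posed for a singular panel. The rounding error analysis in \cite{CQRRPT} treats a sample that is never updated; see \cite{EKN} for a survey of pivoting on samples. We know of no earlier proof of stability or instability for either formula.

\subsection{Contributions}
Let $u$ be the unit roundoff and $d$ the number of rows of $\Omega$. Our lower bounds hold for fixed $\varepsilon>0$, sufficiently small $u$, and $d$ at most polylogarithmic in $1/u$.
\begin{itemize}
\item \textbf{Instability:} On an explicit matrix of order polylogarithmic in $1/u$, the fast formula stalls at a residual of at least $u^{2/d+\varepsilon}$ with high probability, while the orthogonal formula succeeds (Theorem~\ref{thm:main}). We do not choose the rounding errors. Storing the sample creates the harmful error, and no later rounding errors within the standard bounds can cancel it.

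\item \textbf{A barrier to repair:} For block size at least two and a correctly rounded initial sample, every formula that reads only that sample, the pivots and the finished rows of $R$ is liable to errors above $u^\varepsilon$ (Theorem~\ref{thm:barrier}).

\item \textbf{Error bounds:} The orthogonal formula is columnwise stable on every matrix. The fast formula is accurate when the smallest singular value of the column-scaled matrix exceeds $u$ by a polynomial factor (Theorem~\ref{thm:upper}). This threshold cannot be lowered to $u^{1+\varepsilon}$. For $m\ge n$, a tiny random perturbation of $A$ meets it with high probability.
\end{itemize}

\section{RQRCP in Floating-point Arithmetic}
\subsection{The two updating formulas}
\begin{algorithm}
\caption{RQRCP}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} $A$, target rank $k$, block size $b$, oversampling $p\ge0$
\STATE \textbf{Outputs:} a $k$-step factorization $A\Pi=QR$
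\STATE \textbf{Algorithm:}
\STATE Set $d=b+p$, draw $\Omega\in\mathcal N(0,1)^{d\times m}$, form $B=\Omega A$
\WHILE{fewer than $k$ columns are selected}
\STATE Choose $b$ pivots by QRCP on $B$, stopping at $k$ in total
\STATE Move them to the front, so that $B=(B_1\ B_2)$
\STATE Eliminate them in $A$, giving new rows $(S_1\ S_2)$ of $R$
\STATE $B\leftarrow B_2-ZS_2$, with $Z$ as in \eqref{eq:formulas}
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The formulas differ in how Algorithm~\ref{alg} obtains $Z$:
\begin{equation}\label{eq:formulas}
Z=B_1S_1^{-1}\ \ \text{(fast)},\qquad
Z=\Omega Q_{\rm new}\ \ \text{(orthogonal)}.
\end{equation}
Here $Q_{\rm new}$ holds the newly finished columns of $Q$, and $B_1S_1^{-1}$ is computed by substitution. The fast formula is applied after $B$ has been overwritten by its own partial QR factorization. Up to a small columnwise perturbation, this multiplies $B$ by an orthogonal matrix determined by the pivot columns. We undo that matrix in our notation.

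Columns keep their original indices. We write $a_j$ and $\omega_j$ for the columns of $A$ and $\Omega$, and $\hy_j$ for the stored sample of column $j$. The \emph{score} of $j$ is the distance from its sample to the span of the samples already chosen in the current block. Unmarked norms are $2$-norms, $\|X\|_{1,2}$ is the largest column norm, and $\overline A$ is $A$ with its columns scaled to norm $1$.

\subsection{The rounding model}
Arithmetic is binary with rounding to nearest and $u=2^{-\ell}$. There is no overflow or underflow. Put $\gamma=(2mnd)^{c_0}u$, where the constant $c_0\ge0$ depends on the implementation. We assume the following.

\emph{(M1)} The real Gaussian matrix $\Omega$ is rounded, and $B$ is formed by inner products, summed in any order. Initially $\|\hy_j-\Omega a_j\|\le\gamma\|\Omega\|\|a_j\|$.

\emph{(M2)} $A$ is factored by Householder reflectors as in LAPACK, applied singly or in compact WY form. After each block there is an orthogonal $Q=(Q_1\ Q_2)$ with
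\[
\widetilde a_j=Q_1r_j+v_j,\qquad \|\widetilde a_j-a_j\|\le\gamma\|a_j\|.
\]
Here $r_j=(r_{ij})$ holds the finished entries of column $j$, and $v_j$ is $Q_2$ times its computed trailing part. The same bound holds with any intermediate trailing matrix as the input. The \emph{exact sample} is $y_j=\Omega v_j$.

\emph{(M3)} Each pivot has the largest computed score. A computed score is the exact score after each sample involved is perturbed by at most $\sqrt\gamma$ times its norm. The square root allows for norm downdating.

\emph{(M4)} The update of an unselected column satisfies
\begin{equation}\label{eq:update}
\begin{gathered}
\hy_j^{+}=\hy_j-\textstyle\sum_i z_ir_{ij}+f_j,\\
\|f_j\|\le\gamma\big(\|\hy_j\|+\textstyle\sum_i\|z_i\||r_{ij}|\big),
\end{gathered}
\end{equation}
where $i$ runs over the new rows and $z_i$ are the computed columns of $Z$. For the fast formula, \eqref{eq:update} also holds for the pivots of the block, with $\hy_j^+=0$. For the orthogonal formula, the matrix $Z_{\rm all}$ of all $z_i$ so far satisfies $\|Z_{\rm all}-\Omega Q_1\|\le\gamma\|\Omega\|$.

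\emph{(M5)} The arithmetic is deterministic. In the first block, the scores and fast update of column $j$ depend on $B$ only through that column and the pivot columns.

The inequalities are the standard bounds for inner products, substitution and Householder transformations \cite[Chapters 3, 8, 19]{Higham}.

\section{Error Bounds for the Updating Formulas}
We begin with upper bounds, which show where a counterexample must be sought.

\begin{thm}[Sample error bounds]\label{thm:upper}
Let $A$ have nonzero columns, and let $k\gamma\le1/2$. Let $\sigma$ be the minimum of $\|\overline Ax\|$ over unit vectors $x$ with at most $k+1$ nonzeros. After each block, every unselected column satisfies the following.

(a) With the orthogonal formula,
\[
\|\hy_j-y_j\|\le26k^{3/2}\gamma\|\Omega\|\|a_j\|.
\]

(b) With the fast formula, if $\sigma\ge48k^2\gamma$,
\[
\|\hy_j-y_j\|\le68k^2(\gamma/\sigma)\|\Omega\|\|v_j\|.
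\]
\end{thm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The inequalities in (M1), (M2) and (M4) are invariant under column scaling, so take $\|a_j\|=1$. Let $\Gamma=\max(\|Z_{\rm all}\|,\|\Omega\|)$. Over all finished rows, $\sum_i\|z_i\||r_{ij}|\le2\sqrt k\,\Gamma$. Since $(1+\gamma)^k\le2$, every sample stored so far has norm at most $8\sqrt k\,\Gamma$. Summing \eqref{eq:update} and using (M1) and (M2) gives
\begin{equation}\label{eq:sum}
\hy_j-y_j=g_j-(Z_{\rm all}-\Omega Q_1)r_j,\quad
\|g_j\|\le12k^{3/2}\gamma\Gamma.
\end{equation}
For the orthogonal formula $\Gamma\le2\|\Omega\|$, and (a) follows.

For the fast formula, \eqref{eq:sum} also holds for selected columns, with left side zero. Collect their $g_j$ in $G$. Then $Z_{\rm all}-\Omega Q_1=GR_{11}^{-1}$. Any $k+1$ or fewer of the $\widetilde a_j$ have smallest singular value at least $\sigma-\sqrt{k+1}\,\gamma\ge\sigma/2$. Thus
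\[
\|Z_{\rm all}-\Omega Q_1\|\le24k^2\gamma\Gamma/\sigma\le\Gamma/2,
\]
so again $\Gamma\le2\|\Omega\|$. For unselected $j$, put $x=(-R_{11}^{-1}r_j;\,1)$. Then $\hy_j-y_j=(G\ g_j)x$ and $v_j=(Q_1R_{11}\ \ \widetilde a_j)x$. The second identity gives $\|x\|\le2\|v_j\|/\sigma$, and the first gives (b).
\end{IEEEproof}

Random perturbations keep matrices away from singularity, as in smoothed analysis \cite{SST}. This gives a remedy that costs $O(mn)$ operations.

\begin{cor}\label{cor}
Let $m\ge n>k$ and $\varepsilon,\Delta\in(0,1)$, and let $A$ have nonzero columns. Suppose that $\chi=272m^4\gamma/(\varepsilon\Delta)\le1/(2\sqrt m)$. Add independent uniform variables on $[-\chi\|a_j\|,\chi\|a_j\|]$ to the entries of each $a_j$, and round. With probability at least $1-\Delta$, the fast formula on the new matrix satisfies $\|\hy_j-y_j\|\le\varepsilon\|\Omega\|\|v_j\|$ throughout.
\end{cor}

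\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
Divide each column by its original norm. A unit normal to the other columns has a coordinate of size at least $m^{-1/2}$. So before rounding, a column lies within $y$ of the span of the others with probability at most $y\sqrt m/\chi$. The smallest singular value is at least $n^{-1/2}$ times the least such distance, and hence at least $\chi\Delta/m^2$ with probability $1-\Delta$. Rounding and renormalizing each cost at most a factor $2$. Thus $\sigma\ge68m^2\gamma/\varepsilon$, and Theorem~\ref{thm:upper}(b) applies.
\end{IEEEproof}

\section{Instability of the Fast Formula}
\subsection{Statement}
Theorem~\ref{thm:upper}(b) leaves open the case of numerically dependent columns, which is a main reason to pivot. There the two formulas separate.

\begin{thm}[Stalling]\label{thm:main}
Fix $\varepsilon\in(0,1)$ and $C\ge1$, and let $\ell$ be large enough in terms of $\varepsilon,C,c_0$. Let $b\ge1$, $p\ge0$ and $d=b+p\le\ell^C$. There are integers $n\le\ell^{O(C/\varepsilon)}$ and $n_0<\sqrt n$, and a number
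\[
\tau\ge u^{2/d+\varepsilon},
\]
with the following property. For each power of two $\rho\le u^\varepsilon\tau$ there is an upper triangular $A\in\mathbb R^{n\times n}$, whose nonzero entries are powers of two, with
\begin{equation}\label{eq:props}
\begin{gathered}
\|A\|_{1,2}=1,\qquad \sigma_{n_0+2}(A)\le2\rho,\\
\sigma_{\min}(\overline A)\ge u^{1+\varepsilon}\rho/\tau.
\end{gathered}
\end{equation}
Under (M1)--(M5), with probability at least $1-1/\ell$:

(a) The fast formula gives $\|R_{22}\|_{1,2}\ge\tau$ for every $k<n$. All its pivots from number $n_0+1$ to number $k$ have size $\rho$.

(b) The orthogonal formula gives $\|R_{22}\|_{1,2}\le2\rho$ for $n_0<k<n$. So does RQRCP in exact arithmetic.
\end{thm}

One may always take $\rho=u^4$. Taking $\rho$ near $u^\varepsilon\tau$ instead gives $\sigma_{\min}(\overline A)\ge u^{1+2\varepsilon}/2$, with pivots still too small by a factor $u^\varepsilon$. So the power of $u$ in the hypothesis of Theorem~\ref{thm:upper}(b) is sharp.

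The proof has three stages. We build $A$, determine the pivot order while the sample is accurate, and follow one rounding error until it takes control of the pivots.

\subsection{The matrix}
Write $X\lesssim Y$ for $X\le\ell^{O(\log\ell)}Y$, with constants depending only on $\varepsilon,C,c_0$. Set $\eta=2^{-\lceil\sqrt\ell\,\rceil}$. Every fixed positive power of $\eta$ outweighs the factors hidden by $\lesssim$, and yet $\eta=u^{o(1)}$.

Let $w$ be the least power of $4$ with $w\ge\ell^{52C/\varepsilon}$. Define the integer $L$ by
\begin{equation}\label{eq:L}
\eta^2/\sqrt w<w^{L/2}u\le\eta^2,
\end{equation}
and put
\begin{gather*}
h=bw,\quad n_0=b+L(h+3bh),\quad n=n_0+bn_0^2+1,\\
M=d\ell^2,\qquad \mu=(n_0\ell^2)^{-1/d}.
\end{gather*}
Let $\theta_1$ and $\theta_2$ be the largest powers of two not exceeding $\mu/(2M)$ and $1/(200bM)$, respectively. Set
\[
s_t=\eta^2(\theta_1\theta_2)^{t-1},\qquad \tau=\eta^2s_{L+1}.
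\]
Since $n_0\le5\ell b^2w$, for large $\ell$ we have
\[
\theta_1\theta_2\ge w^{-1/d}\ell^{-13C}\ge w^{-1/d-\varepsilon/4}.
\]
By \eqref{eq:L}, $\tau\ge\eta^4u^{2/d+\varepsilon/2}\ge u^{2/d+\varepsilon}$. Also $n\le\ell^{O(C/\varepsilon)}$, $\gamma\lesssim u$ and $\rho\le\eta\tau$.

Split $\{1,\dots,n\}$ into consecutive sets
\[
\underbrace{W_0,\,W_1,F_1,\dots,W_L,F_L}_{\text{the core: }n_0\text{ indices}},\ \
W_{L+1},\dots,W_{L+n_0^2},\ \ \{n\}.
\]
Each $F_t$ has $3bh$ indices, called \emph{fillers}. Each $W_t$ is a union of groups $W_{t,1},\dots,W_{t,b}$. These have size $w$ for $1\le t\le L$ and size $1$ otherwise. We call $W_0$ the \emph{seeds}, and the $W_t$ with $t>L$ the \emph{decoys}.

Let $e_j$ be the coordinate vectors, and let $c_{t,i}=|W_{t,i}|^{-1/2}\sum_{j\in W_{t,i}}e_j$. Define
\[
a_j=\begin{cases}
e_j,&j\in W_0,\\
s_1e_j+\eta c_{0,i},&j\in W_{1,i},\\
s_t(e_j+c_{t-1,i}),&j\in W_{t,i},\ 2\le t\le L,\\
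\theta_1s_te_j,&j\in F_t,\\
\rho e_j+s_{L+1}c_{L,i},&j\in W_{L+1,i},\\
\rho(e_j+c_{t-1,i}),&j\in W_{t,i},\ t>L+1,\\
\tau e_n,&j=n.
\end{cases}
\]

As in Kahan's matrix \cite{Kahan}, large pivots conceal a nearly singular triangular factor. Eliminating the seeds leaves an error in the samples of $W_1$. Each further level multiplies the relative error by $\sqrt w$, while the scale drops only by about $w^{-1/d}$. The fillers occupy the late positions of a block, where scores rest on as few as $p+1$ rows and a level could otherwise be entered too early. The decoys then hand the error from one block to the next.

We check \eqref{eq:props}. The first claim is clear. Setting the decoy rows to zero changes $A$ by at most $2\rho$ and leaves rank $n_0+1$, which proves the second.

For the third, discard the fillers and column $n$, which are decoupled, and write $A=(I+N)\operatorname{diag}(a_{jj})$. Then $N$ is block superdiagonal along $W_0,W_1,\dots$. Its block norms are $\sqrt w/\eta$, then $\sqrt w$ repeated $L-1$ times, then $s_{L+1}/\rho$, then ones. All are at least $1$, and their product is at most $\tau/(u\eta\rho)$ by \eqref{eq:L}. The ratio $\|a_j\|/a_{jj}$ is $1$ for a seed, and otherwise at most twice the norm of the block containing column $j$. Therefore
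\[
\|\overline A^{-1}\|
=\Big\|\operatorname{diag}\Big(\frac{\|a_j\|}{a_{jj}}\Big)\sum_{q<n}(-N)^q\Big\|
\le\frac{2n\tau}{u\eta\rho}\le\frac{\tau}{u^{1+\varepsilon}\rho}.
\]

The \emph{parents} of $j$ are the indices $i\ne j$ with $a_{ij}\ne0$. A run is \emph{orderly} so long as core columns come before all others and the parents of each pivot were selected in earlier blocks.

\begin{lem}\label{lem:exact}
An orderly run factors $A$ without rounding error. Each $S_1$ is diagonal, the row of $R$ belonging to pivot $i$ is row $i$ of $A$ up to sign, and
$y_j=\sum_{i\text{ unselected}}a_{ij}\omega_i$.
\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:exact}]
Inductively, the trailing part of each pivot has one nonzero entry, which is a signed power of two. Its reflector is $I$ or $I-vv^T$, where $v$ has two nonzero entries, both $\pm1$. This is a signed permutation, and it is generated exactly. Each nonzero off-diagonal entry of the compact WY factor has the form $-v^THv'$ with $H$ a signed permutation, so it is an integer of size at most $2$.

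The reflectors of a block involve only core rows or only non-core rows. In those rows, the nonzero entries of a column are signed powers of two within a factor $1/\eta$ of each other. Every intermediate result is an integer multiple of the smallest entry, with multiplier $O(b^2/\eta)<1/u$. It is therefore exact.
\end{IEEEproof}

\subsection{Probability analysis of the pivot order}
Give each core column the weight $\alpha_j=a_{jj}$, and every other column the weight $\alpha_j=s_{L+1}$. The \emph{reference run} is exact RQRCP on $\operatorname{diag}(\alpha_1,\dots,\alpha_{n_0})$, using the first $n_0$ columns of $\Omega$. Its scores are $\alpha_j\dist(\omega_j,\Omega_T)$. Here $T$ is the set of earlier pivots in the block, and the distance is to the span of the columns $\Omega_T$. Since $T$ depends on $\Omega$, we use leave-one-out and symmetry arguments.

\begin{lem}\label{lem:regular}
There is a $\zeta$ with $1\lesssim\zeta\le1$ such that the following hold with probability $1-O(\ell^{-2})$.

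(i) $\|\omega_j\|\le M$ for all $j$, and $\|\omega_j\|\ge\mu$ for $j\le n_0+b$ and for $j=n$.

(ii) For each $t$ and each set $T$ of fewer than $b$ core indices, fewer than $h$ indices $j\in F_t\setminus T$ have $\dist(\omega_j,\Omega_T)\le1/(18b)$.

(iii) At the start of each reference block, the unselected $\omega_j$ in any core group $W_{t,i}$ have a sum of norm at most $M\sqrt w$.

(iv) At each reference step, every unselected core column $j$ has $\sigma_{\min}(\Omega_{T\cup\{j\}})\ge\zeta$. If $j$ loses, the winning score is at least $1+\zeta$ times its score.
\end{lem}

We call such an $\Omega$ \emph{regular}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:regular}]
The norm of a standard Gaussian vector in $\mathbb R^q$ has density at most $1$, and is at most $x$ with probability at most $x^q$. All entries of $\Omega$ lie in $[-\ell,\ell]$ except with probability $2dne^{-\ell^2/2}$. These facts give (i).

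For fixed $t$ and $T$, (ii) fails with probability at most $\binom{3bh}{h}(18b)^{-h}\le2^{-bw}$. There are at most $Ln_0^b$ choices, and $n_0\le w^2$, so a union bound gives (ii).

The reference run is unchanged if any $\omega_j$ is negated. Conditional on the $\omega_j$ up to sign, each sum in (iii) therefore has a fixed index set and independent signs. When the entries lie in $[-\ell,\ell]$, Hoeffding's inequality bounds each coordinate by $\ell^2\sqrt w$, except with probability $2e^{-\ell^2/2}$. A union bound gives (iii).

For (iv), fix a step and an index $j$, and consider the run with column $j$ deleted. It is independent of $\omega_j$. If $j$ is still unselected in the reference run, the two runs have the same $T$. If $j$ also loses, they have the same winning score $\Lambda$.

Take $T$ and, when defined, $\Lambda$ from the deleted run. Put $q=d-|T|$, $D=\dist(\omega_j,\Omega_T)$ and $\delta=(n_0\ell)^{-3}$. Each of the events
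\begin{gather*}
D\le\delta^{1/q},\qquad 0\le\Lambda/\alpha_j-D\le\delta,\\
D/\dist(\omega_j,\Omega_{T\setminus\{i\}})\le\delta^{1/q}\quad(i\in T)
\end{gather*}
has probability at most $\delta$. For the last one, the squared ratio has the Beta$(q/2,1/2)$ law, whose distribution function at $x$ is at most $x^{q/2}$. In total there are at most $(b+1)n_0^2\le2n_0^3$ events. Suppose that none occurs.

A losing column then has $\Lambda\ge(1+\delta/M)\alpha_jD$. Next, a column joining the block is at distance at least $\delta^{1/q}$ from the earlier ones. When a later column $j$ joins, the distance from $\omega_i$ to the span of the others is multiplied by $D/\dist(\omega_j,\Omega_{T\setminus\{i\}})$. This follows by writing distances as ratios of volumes. The values of $q$ within a block are distinct, so every column of $\Omega_{T\cup\{j\}}$ is at distance at least $\delta^{1+1/2+\dots+1/d}$ from the span of the others. The smallest singular value is at least $b^{-1/2}$ times this. Thus $\zeta=\delta^{1+\ln d}/M$ works.
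\end{IEEEproof}

\begin{lem}\label{lem:order}
Let $\Omega$ be regular. The first reference block is $W_0$. For $1\le t\le L$, if a block starts with an unselected column of $W_t$, then all its winning scores are at least $10Ms_{t+1}$. In particular, the reference order is orderly for $A$.
\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:order}]
Seeds score at least $\zeta$ and other columns at most $\eta^2M$, which proves the first claim.

Call level $t$ \emph{protected} while at least $h$ columns of $F_t$ are unselected. By (ii), the winning score is then at least $\theta_1s_t/(18b)\ge10Ms_{t+1}$. Columns after $F_t$ score at most $Ms_{t+1}$, so none of them can win. Let $P_t$ be the set of indices before $F_t$. We prove by induction that level $t$ is protected throughout every block that starts with an unselected column of $P_t$.

Consider the step at which the first column of $F_t$ is selected. If $t=1$, the seeds are already gone. If $t>1$, level $t-1$ is unprotected. Then fewer than $h$ columns of $F_{t-1}$ remain and, by induction, none of $P_{t-1}$. In both cases fewer than $2h$ columns of $P_t$ remain.

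As long as any remain, the first pivot of each block lies in $P_t$, because $\mu s_t>M\theta_1s_t$. So $P_t$ is exhausted within $2h$ blocks, counting the current one. These blocks use at most $2bh$ of the $3bh$ columns of $F_t$, and level $t$ stays protected.
\end{IEEEproof}

We now compare a computed run on $A$ with the reference run. Define the relative errors
\[
\xi_j=(\hy_j-y_j)/\alpha_j.
\]

\begin{lem}\label{lem:track}
Let $\Omega$ be regular. Suppose that a run on $A$ has followed the reference run up to the start of one of its blocks, and that $\|\xi_j\|\le\sqrt\eta$ there for all unselected $j$. Then it follows the reference run through that block.
\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:track}]
Call a core column \emph{free} if all its parents were selected before this block. It then has $y_j=\alpha_j\omega_j$. By Lemma~\ref{lem:order}, the reference pivots are free.

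Suppose the runs agree before a step whose reference winning score is $\Lambda$. By (M3), the computed score of a free column $j$ is its reference score with each column of $X=\Omega_{T\cup\{j\}}$ perturbed by at most $2\sqrt\eta$. By (iv), this changes every $\|Xx\|$, and hence the score, by a relative amount at most $2\sqrt{b\eta}/\zeta=o(\zeta)$. So the reference winner beats all other free columns, with computed score at least $0.9\Lambda$.

It remains to show that every other column has $\|\hy_j\|\le\Lambda/2$. There are three cases.
\begin{itemize}
\item In the first block, $j\in W_1$ has $\|\hy_j\|\le3M\eta$, while $\Lambda\ge\zeta$.
\item If $j$ began the block with an unselected parent in $W_t$, where $1\le t\le L$, then (i) and (iii) give $\|\hy_j\|\le3Ms_{t+1}$. Lemma~\ref{lem:order} gives $\Lambda\ge10Ms_{t+1}$.
\item Any remaining non-core column has $\|\hy_j\|\le2M\tau+\sqrt\eta\,s_{L+1}\le2\sqrt\eta\,s_{L+1}$, while $\Lambda\ge\zeta s_{L+1}$.
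\end{itemize}
The bound holds in each case.
\end{IEEEproof}

\subsection{Growth of the rounding error}
Upper bounds on rounding errors cannot prove instability. We need to know that some error is really committed. For $j\in W_1$, let $\hy_j^+$ be the result of the fast update with the seeds as first block, and put $\xi_j^1=\hy_j^+/\eta^2-\omega_j$. Let $V\in\mathbb R^{d\times b}$ have columns
\[
\nu_i=\frac1w\sum_{j\in W_{1,i}}\xi_j^1 .
\]

\begin{lem}[Lost digits]\label{lem:lost}
With probability $1-O(\ell^{-2})$, $\sigma_{\min}(V)\gtrsim u/\eta$.
\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lost}]
A column $j\in W_1$ has two nonzero entries, both powers of two. In any order of summation, an entry of its initial sample equals
\[
\eta\,\fl\big(\beta+\eta\,\fl(x)\big).
\]
Here $x$ is the corresponding entry of $\omega_j$, and $\beta$ is the rounded entry of the seed's column of $\Omega$.

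Condition on the seed columns of $\Omega$ and on the stored samples of $W_1$. By (M5), this fixes $\hy_j^+$ for every $j\in W_1$. The displayed expression is monotone in $x$. So the entries $x$ remain independent, and each is a Gaussian restricted to an interval $J$.

With probability $1-O(\ell^{-2})$, every $\beta$ satisfies $(d\ell)^{-2}\le|\beta|\le\ell$ and every $J$ meets $[-\ell,\ell]$. Fix such an outcome of the conditioning. The reals that round to a given $v\ne0$ form an interval of length between $u|v|$ and $2u|v|$. Here $|\beta|/2\le|v|\le2|\beta|$. Removing $\beta$ and dividing by $\eta$ stretches this interval by $1/\eta$. Undoing the inner rounding moves its ends by only $O(\ell u)$. Hence $u/\eta\lesssim|J|\le1/\ell$. The Gaussian density varies by a bounded factor on $J$, so all conditional densities are at most some $K\lesssim\eta/u$.

Condition further on all but one $\omega_j$ in each group $W_{1,i}$. Then $wV$ has independent entries with densities at most $K$. Since $d\ge b$, any $b-1$ of its columns have a unit normal, and that normal has a coordinate of size at least $d^{-1/2}$. The remaining column lies within $y$ of their span with probability at most $2y\sqrt d\,K$. Taking $y=1/(b\sqrt d\,K\ell^2)$ gives $\sigma_{\min}(wV)\ge y/\sqrt b$, except with probability $2\ell^{-2}$.
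\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Assume that $\Omega$ is regular and that the bound of Lemma~\ref{lem:lost} holds. This has probability at least $1-1/\ell$. Note that $\|\Omega\|\le M\sqrt n$.

\emph{Part (b).} Theorem~\ref{thm:upper}(a) gives $\|\hy_j-y_j\|\lesssim u\|a_j\|\le2u\alpha_j/\eta$. By Lemma~\ref{lem:track}, the core is selected first. At that point $\|\hy_n\|\ge\mu\tau/2$, while every decoy has $\|\hy_j\|\lesssim\rho+us_{L+1}\lesssim\eta\tau$. So the next pivot is column $n$. The other trailing columns have norm at most $\sqrt2\rho$, and by (M2) they stay below $2\rho$. The same argument applies in exact arithmetic.

\emph{Part (a), the core.} In an orderly run $S_1$ is diagonal. Label the rows of $R$ by their pivots. For a pivot $i$, (M4) gives $\|z_ir_{ii}-\hy_i\|\le3\gamma\|\hy_i\|$. By Lemma~\ref{lem:exact},
\begin{equation}\label{eq:rec}
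\begin{gathered}
\hy_j^+=\hy_j-\sum_i\frac{a_{ij}}{a_{ii}}\hy_i+f_j',\\
\|f_j'\|\le5\gamma\Big(\|\hy_j\|+\sum_i\frac{a_{ij}}{a_{ii}}\|\hy_i\|\Big),
\end{gathered}
\end{equation}
with sums over the pivots of the block. The exact samples obey the same recurrence with $f_j'=0$.

We show by induction over the core blocks that the hypothesis of Lemma~\ref{lem:track} persists. It holds initially by (M1). While it holds, $\|\hy_j\|$ and each term $(a_{ij}/a_{ii})\|\hy_i\|$ are at most $3M\alpha_j$. The initial error and all the $f_j'$ of a column then add up to at most $\lambda\alpha_j$, where
\[
\lambda=32\gamma Mn\lesssim u.
\]
The only exception is $j\in W_1$ up to and including the first update. There the same estimates hold with $\eta$ in place of $\alpha_j=\eta^2$, also after adding the error inherited from the seed.

Freeze $\xi_j$ at the start of the block in which $j$ is selected. After each core block we obtain:
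\begin{itemize}
\item For $j\in W_1$, $\|\xi_j^1\|\le\lambda/\eta$ and $\|\xi_j-\xi_j^1\|\le\lambda$.
\item For $j\in W_{t+1,i}$ with $1\le t\le L$,
\begin{equation}\label{eq:grow}
\Big\|\xi_j+\frac1{\sqrt w}\sum_{j'\in W_{t,i}\text{ selected}}\xi_{j'}\Big\|\le\lambda .
\end{equation}
\item For all other columns, $\|\xi_j\|\le\lambda$.
\end{itemize}
For $j\in W_t$ with $1\le t\le L+1$, these give
\[
\|\xi_j\|\le w^{(t-1)/2}(\lambda/\eta+2\lambda)\lesssim w^{L/2}u/\eta\le\eta .
\]
So all $\|\xi_j\|\le\sqrt\eta$, which closes the induction. The core is selected first, in the reference order.

\emph{Part (a), the decoys.} By \eqref{eq:grow}, the final mean of $\xi_j$ over $W_{t+1,i}$ is within $\lambda$ of $-\sqrt w$ times the mean over $W_{t,i}$. When the core is finished, the column $j\in W_{L+1,i}$ therefore has
\[
\xi_j=(-\sqrt w)^L(\nu_i+\nu_i'),\qquad\|\nu_i'\|\le2\lambda\lesssim u .
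\]
We know that $u/\eta\lesssim\sigma_{\min}(V)\le\|V\|\lesssim u/\eta$, so the $\nu_i'$ are negligible. Let $Y_1$ be the $d\times b$ stored sample of $W_{L+1}$ at this point. The exact sample is $\rho\Omega_{W_{L+1}}$, of norm $\lesssim\eta\tau$. Using \eqref{eq:L} and $s_{L+1}=\tau/\eta^2$, we find
\begin{equation}\label{eq:Y}
\tau/\eta\lesssim\sigma_{\min}(Y_1)\le\|Y_1\|\lesssim\tau/\eta .
\end{equation}

By (M1) and \eqref{eq:rec}, column $n$ has a stored sample of norm $\lesssim\tau$. So does each later decoy until its parent is selected. By (M3), the columns of $W_{L+1}$ score at least $\sigma_{\min}(Y_1)-\sqrt{b\gamma}\,\|Y_1\|\gtrsim\tau/\eta$ while the block draws only on them. The next block is therefore $W_{L+1}$.

Let $Y_q$ be the stored sample of $W_{L+q}$ at the start of the $q$th block after the core. Suppose that this block is $W_{L+q}$ and that $\|Y_q\|\le2\|Y_1\|$. Then \eqref{eq:rec} gives $\|Y_{q+1}+Y_q\|\lesssim\tau$, uniformly in $q$. Over at most $n$ blocks the total drift is $\lesssim\tau$, which is $o(\sigma_{\min}(Y_1))$. So every $Y_q$ satisfies \eqref{eq:Y} up to a factor $2$, and the argument repeats.

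Thus the run stays orderly and selects every decoy, each with a pivot of size $\rho$. Column $n$ keeps its trailing norm $\tau$ to the end.
\end{IEEEproof}

For the choice $b=64$, $p=10$ of \cite{XGL}, the exponent $2/d$ is $1/37$. Oversampling does not help: a larger $p$ improves the exponent of the lower bound and leaves $n$ unchanged. For fixed $b$ we may therefore take $p$ as large as \cite[Theorem 2]{XGL} prescribes for any fixed tolerance and failure probability. The computed $R$ still violates the pseudo-diagonal dominance asserted there, by a factor of order $\tau/\rho$.

The failure is not caused by an inaccurate triangular solve. Every $S_1$ is diagonal with signed powers of two as entries, and every pivot before the first wrong one exceeds $\tau$. The proof also applies if all arithmetic after the formation of $B$ is exact.

\section{Updating Formulas That Discard $\Omega$}
One might hope to repair the fast formula, for instance by regularizing the solve. Call an updating formula \emph{$\Omega$-free} if its output is a function of the initial stored sample, the pivots so far and the finished rows of $R$. It may use exact arithmetic and independent randomness. It may not read $\Omega$, the trailing matrix, or other data about $A$. Its \emph{error} at the start of a block is
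\[
\min_{U^TU=I_d}\ \max_{j\text{ unselected}}\ \frac{\|U\hy_j-y_j\|}{\|a_j\|}.
\]
The fast formula is $\Omega$-free. The orthogonal formula is not, and Theorem~\ref{thm:upper}(a) bounds its error by $u\|\Omega\|$ times a polynomial in the dimensions.

\begin{thm}[No stable $\Omega$-free formula]\label{thm:barrier}
Let $\varepsilon,C,\ell,b,p$ be as in Theorem~\ref{thm:main}, with $b\ge2$. Assume (M2), (M3) and deterministic pivoting on the sample, and let the initial sample be the exact product $\Omega A$ rounded to nearest. For every $\Omega$-free formula there is a matrix of order $\ell^{O(C/\varepsilon)}$ on which its error exceeds $u^\varepsilon$ at some block, with probability at least $1-1/b-1/\ell$.
\end{thm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:barrier}]
Let $A^{(0)}$ be the leading submatrix of $A$ of order $n_0+b$. For $1\le i\le b$, write $W_{L+1,i}=\{j_i\}$. Obtain $A^{(i)}$ by raising diagonal entry $j_i$ from $\rho$ to $\tau$. Lemmas~\ref{lem:exact}--\ref{lem:track} hold for these matrices with the same proofs. We show that their samples are nearly indistinguishable, and then that an accurate formula would distinguish them.

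Fix $i$ and put
\[
x=\frac{\tau-\rho}{s_{L+1}}\sum_{t=1}^L(-\sqrt w)^{t-L}c_{t,i},
\qquad \Omega'=\Omega+\omega_{j_i}x^T .
\]
Then $\|x\|\le2\eta^2$. Conditional on $\omega_{j_i}$, the matrix $\Omega'$ is a shift of the other Gaussian columns by Frobenius norm $\|\omega_{j_i}\|\|x\|$. The laws of $\Omega$ and $\Omega'$ are thus within $2\sqrt d\,\eta^2$ in total variation.

The row $x^TA^{(0)}$ has entry $\tau-\rho$ at $j_i$. On $W_{1,i}$ its entries have size at most $\eta^4w^{-L/2}\lesssim\eta^2u$. All its other entries vanish. So $\Omega'A^{(0)}$ and $\Omega A^{(i)}$ agree outside the columns $W_{1,i}$. In those columns, when $\|\omega_{j_i}\|\le M$, their entries differ by $\lesssim\eta^2u$.

Divide these entries by the power of two $\eta$. Those of $\Omega A^{(i)}$ become centered Gaussians of variance $1+\eta^2$, and the differences become $\lesssim\eta u$. The range $\sqrt\eta\le|v|\le\ell$ contains $\lesssim1/(u\sqrt\eta)$ rounding boundaries, and its complement has probability $O(\sqrt\eta)$. The two products therefore round to the same matrix except with probability $\lesssim\sqrt\eta$. It follows that the stored samples of $A^{(i)}$ and $A^{(0)}$ have laws within $\ell^{-2}$ in total variation.

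Let $E_i$ be the event that the first $n_0$ pivots are the core and the next is $j_i$. While only core columns are selected, the reflectors act on core rows, where all the matrices agree. So $E_i$ is determined by the stored sample and the formula's own randomness, in the same way for all the matrices. The $E_i$ are disjoint. Hence for some $i$, the probability of $E_i$ on input $A^{(i)}$ is at most $1/b+\ell^{-2}$.

Suppose that on this input $\Omega$ is regular and the error never exceeds $u^\varepsilon$. Condition (M3) is invariant under orthogonal changes of frame, so we may take $U=I$. Then $\|\xi_j\|\le2u^\varepsilon/\eta\le\sqrt\eta$, and by Lemma~\ref{lem:track} the core is selected first. After that,
\[
\|\hy_{j_i}\|\ge\mu\tau-2u^\varepsilon s_{L+1}\ge\mu\tau/2,
\]
while the other samples have norm at most $M\rho+2u^\varepsilon s_{L+1}=o(\mu\tau)$. So $E_i$ occurs. The error therefore stays at most $u^\varepsilon$ with probability at most $1/b+O(\ell^{-2})\le1/b+1/\ell$.
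\end{IEEEproof}

\section{Conclusion}
The two updating formulas of RQRCP are not interchangeable in finite precision. For small $u$ and at most polylogarithmic $d$, the fast formula can stall at a residual of $u^{2/d+\varepsilon}$ or more on a matrix that the orthogonal formula handles correctly. Under the hypotheses of Theorem~\ref{thm:barrier}, no other $\Omega$-free formula keeps the sample accurate either. The sample does stay accurate if one maintains $\Omega Q$ or, for $m\ge n$ and with high probability, perturbs $A$ slightly.

The precision that our proof requires is far above $53$ bits and we report no experiments, so we make no quantitative claim about double precision. The example depends on its exact structure, as Corollary~\ref{cor} shows, which is consistent with the good behavior seen in practice. We have not analyzed the later swap phase of \cite{XGL} or the LU-based pivot selection of \cite{BQRRP}. Whether the exponent $2/d$ can be lowered remains open.

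\begin{thebibliography}{11}
\bibitem{DG} J.~A. Duersch and M.~Gu, ``Randomized QR with column pivoting,'' \emph{SIAM J. Sci. Comput.}, vol.~39, no.~4, pp. C263--C291, 2017.

\bibitem{MQHG} P.-G. Martinsson, G.~Quintana-Ort\'i, N.~Heavner, and R.~van~de Geijn, ``Householder QR factorization with randomization for column pivoting (HQRRP),'' \emph{SIAM J. Sci. Comput.}, vol.~39, no.~2, pp. C96--C115, 2017.

\bibitem{XGL} J.~Xiao, M.~Gu, and J.~Langou, ``Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations,'' in \emph{Proc. IEEE HiPC}, 2017; arXiv:1804.05138.

\bibitem{BQRRP} M.~Melnichenko, R.~Murray, W.~Killian, J.~Demmel, M.~W. Mahoney, P.~Luszczek, and M.~Gates, ``Anatomy of high-performance column-pivoted QR decomposition,'' arXiv:2507.00976, 2025.

\bibitem{DB} Z.~Drma\v c and Z.~Bujanovi\'c, ``On the failure of rank-revealing QR factorization software -- a case study,'' \emph{ACM Trans. Math. Software}, vol.~35, no.~2, 2008.

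\bibitem{MG} C.~Melgaard and M.~Gu, ``Gaussian elimination with randomized complete pivoting,'' arXiv:1511.08528, 2015.

\bibitem{CQRRPT} M.~Melnichenko, O.~Balabanov, R.~Murray, J.~Demmel, M.~W. Mahoney, and P.~Luszczek, ``CholeskyQR with randomization and pivoting for tall matrices (CQRRPT),'' arXiv:2311.08316, 2023.

\bibitem{EKN} E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa, ``Randomized algorithms in numerical linear algebra for scientific computing,'' arXiv:2610.38157, 2026.

\bibitem{Higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd~ed. SIAM, 2002.

\bibitem{SST} A.~Sankar, D.~A. Spielman, and S.-H. Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~28, no.~2, pp. 446--476, 2006.

\bibitem{Kahan} W.~Kahan, ``Numerical linear algebra,'' \emph{Canad. Math. Bull.}, vol.~9, pp. 757--801, 1966.
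\end{thebibliography}
\end{document}
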